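# All Flips in One Graph: A Short Proof for Parameterized Local Search on Partitioning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that items of $\tau$ types are distributed over bins, and that the quality of the distribution is obtained by combining one value per bin. Grüttemeier, Morawietz, and Sommer showed that an improvement moving at most $k$ items can be found in $\tau^k\cdot 2^{O(k)}\cdot|I|^{O(1)}$ time and in $k^{O(\tau)}\cdot|I|^{O(1)}$ time, where $|I|$ is the input size. Their proof guesses the types of the moved items and runs one dynamic program per guess.

We give a shorter proof without guessing. The whole neighborhood is represented by the paths of one layered graph. Its arcs are sums of $k$ vectors from a list of at most $9\tau$ vectors in $\{-1,0,1\}^{2\tau}$, and both running times can be read off from this description.

The original proof tacitly assumes that the operation combining the bin values preserves order. We work under a weaker hypothesis, which includes sums and products of arbitrary integers. We also show that some such hypothesis is necessary: without it, the problem is NP-hard and W[1]-hard for $k$ already when $\tau=1$.

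## 1 Introduction

A local search heuristic repeatedly replaces a solution by a better one nearby. For problems that distribute items over bins, the basic step is a *flip*, which moves one item to another bin. Allowing $k$ flips at once removes many poor local optima, but makes the neighborhood harder to search. *Parameterized local search* [6, 12] studies how this cost grows with $k$. Since the search is often W[1]-hard for $k$ alone, one adds a structural parameter, as has been done for Vertex Cover [11] and Max $c$-Cut [7].

Grüttemeier, Morawietz, and Sommer [8] treat many partitioning problems at once, among them Vector Bin Packing, Cluster Editing, Multi Knapsack, and Nash Social Welfare. Their structural parameter is the number $\tau$ of *types*, that is, of classes of interchangeable items. Their main theorem [8, Theorem 3.5] solves an abstract problem, the LS Generalized Bin Problem, with superpolynomial factor $\tau^k\cdot 2^{O(k)}$ or $k^{O(\tau)}$.

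The proof in [8], the only one we know of, has two levels. The outer level enumerates a vector $\vec\delta$ that prescribes how many items of each type are flipped. For each $\vec\delta$, the inner level fills a table indexed by a bin, a vector of removed types, and a vector of inserted types. Each of the two running times has its own enumeration of $\vec\delta$ and its own estimate of the table.

**Our Contributions.** In the first part (see Section 3), we prove both running times by one shortest-path computation. We scan the bins in order and record a budget counter and the *net* change $s_i$ of the type counts in the first $i$ bins.

The obstacle to this direct approach is the number of transitions. There are up to $(2\tau+1)^k$ candidates for $s_i$, so treating $s_{i-1}$ and $s_i$ separately gives a factor $\tau^{2k}$, which is too large. However, a single flip changes $s_{i-1}$ and $s_i$ *in the same coordinate*. It therefore acts on the pair $(s_{i-1},s_i)$ in one of at most $9\tau$ ways, and only $(9\tau)^k$ pairs need to be considered. This observation replaces the whole outer level and the estimates of the inner level. Table 1 compares the proofs.

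**Table 1.** The ingredients of the two proofs.

| | Proof in [8] | This work |
|---|---|---|
| Guessing | all $\vec\delta$, enumerated in two ways | none |
| Dynamic programs | one per $\vec\delta$ | one |
| State | removed types and inserted types | net change and a counter |
| Value of a bin | type vector operation with two compatibility conditions | function of the type counts |
| Objects counted | guesses, table entries, transitions | one set of $k$-fold sums |

In the second part (see Section 4), we examine the scope of the theorem. It is stated in [8] for every commutative and associative operation on the bin values, but its proof also uses that the operation preserves order. We do not prove the unrestricted statement. We show instead that it would imply $\mathrm{P}=\mathrm{NP}$. Our proof covers all order-preserving operations and also products with negative factors. In particular, it covers every application in [8].

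Several ingredients come from earlier work. The framework and the idea of handling type counts instead of items are from [8]. Layered graphs on prefix sums were used for $n$-fold integer programming by Hemmecke, Onn, and Romanchuk [9, Lemma 3.1 and Definition 3.3]; see also [5, 10]. In [9], the *vertices* are sums of few generators, and the number of arcs is bounded by the product of two layer sizes. We describe the *arcs* as such sums, and this is what yields the exponent $k$. The budget counter and the storage of both a minimum and a maximum are standard devices. No result of these papers is used in our proof.

## 2 Preliminaries

Background on parameterized complexity can be found in [3].

We write $[p,q]$ for the set of integers from $p$ to $q$. A *$b$-partition* of a finite set $X$ is a map $f\colon X\to[1,b]$, and $f^{-1}(i)$ is its $i$th *bin*. The *flip distance* $d_{\mathrm{flip}}(f,g)$ is the number of $x\in X$ with $f(x)\ne g(x)$. Vectors are compared coordinatewise, $\|\cdot\|$ is the $\ell_1$-norm, and $e_j$ is the $j$th unit vector.

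## 3 Parameterized Local Search as a Path Problem

We recall the problem and the notion of types from [8], and then prove the theorem.

### 3.1 The Generalized Bin Problem

Let $\mathrm{inf}:=\infty$ for minimization and $\mathrm{inf}:=-\infty$ for maximization. Fix a commutative and associative operation $\oplus$ on $\mathbb Z\cup\{\mathrm{inf}\}$ with $z\oplus\mathrm{inf}=\mathrm{inf}$ for all $z$.

**Definition 3.1** ([8]). An *individual bin evaluation (IBE)* consists of functions $\varphi_1,\dots,\varphi_b\colon 2^X\to\mathbb Z\cup\{\mathrm{inf}\}$. The *value* of a $b$-partition $f$ is
$$\mathrm{val}(f):=\varphi_1(f^{-1}(1))\oplus\dots\oplus\varphi_b(f^{-1}(b)).$$

> **LS Generalized Bin Problem**
>
> **Input:** A set $X$, an IBE $(\varphi_i)_{i\in[1,b]}$, a $b$-partition $f$ of $X$, and an integer $k$.
>
> **Question:** Does some $b$-partition $g$ satisfy $d_{\mathrm{flip}}(f,g)\le k$ and $\mathrm{val}(g)<\mathrm{val}(f)$?

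For maximization, the last inequality is reversed. Let $\Phi\ge1$ bound the time for one evaluation of a function $\varphi_i$. As in the analysis of [8], applying $\oplus$ or comparing two values counts as one step.

The proof of [8, Claim 3.11] infers $z\oplus w\le z'\oplus w$ from $z\le z'$. We need only the following weaker property.

**Definition 3.2.** An instance is *monotone* if all finite values of the $\varphi_i$ lie in a set $W$ that is closed under $\oplus$ and on which each map $z\mapsto z\oplus w$ with $w\in W$ is nondecreasing or nonincreasing.

If $\oplus$ is addition or multiplication, then every instance is monotone, with $W=\mathbb Z$. The same holds for every order-preserving $\oplus$, with $W=\mathbb Z\cup\{\mathrm{inf}\}$.

### 3.2 Types and Profiles

**Definition 3.3** ([8]). A partition $(X_1,\dots,X_\tau)$ of $X$ is a *type partition* if $\varphi_i((A\setminus\{x\})\cup\{y\})=\varphi_i(A)$ for all $i$, all $A\subseteq X$, and all $x\in A$ and $y\notin A$ from a common class $X_j$. The elements of $X_j$ have *type* $j$.

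The *profile* of a set $A\subseteq X$ is $c(A):=(|A\cap X_1|,\dots,|A\cap X_\tau|)$.

**Proposition 3.4.** *If $c(A)=c(B)$, then $\varphi_i(A)=\varphi_i(B)$ for all $i$.*

*Proof.* The sets $A\setminus B$ and $B\setminus A$ contain equally many elements of each type. Hence $A$ can be turned into $B$ by exchanges within types, and no such exchange alters $\varphi_i$. ∎

For an integer vector $v$ with $0\le v\le c(X)$, we may thus write $\varphi_i(v)$ for the value of $\varphi_i$ on any set with profile $v$.

### 3.3 An Algorithm for LS Generalized Bin Problem

**Theorem 3.5.** *Given a type partition $(X_1,\dots,X_\tau)$, a monotone instance of LS Generalized Bin Problem can be solved in $N\cdot b\cdot\Phi\cdot|X|^{O(1)}$ time, where*
$$N:=\min\{(9\tau)^k,\ (2k+1)^{2\tau}\}.$$
*In particular, it can be solved*

*a) in $\tau^k\cdot2^{O(k)}\cdot b\cdot\Phi\cdot|X|^{O(1)}$ time, and*

*b) in $k^{O(\tau)}\cdot b\cdot\Phi\cdot|X|^{O(1)}$ time.*

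We may assume $1\le k\le|X|$ and, after discarding empty classes, $\tau\le|X|$. Let $a_i:=c(f^{-1}(i))$.

*Construction.* Let $P$ be the set of all sums of $k$ members, with repetitions allowed, of
$$E:=\{(\alpha e_j,\beta e_j)\mid j\in[1,\tau],\ \alpha,\beta\in\{-1,0,1\}\}\subseteq\mathbb Z^\tau\times\mathbb Z^\tau .$$
Since $(0,0)\in E$, the set $P$ also contains all shorter sums. From $|E|\le9\tau$ and $P\subseteq[-k,k]^{2\tau}$ we get
$$|P|\le N. \tag{1}$$

The digraph $D$ consists of the arcs
$$(i-1,\ s,\ r)\ \longrightarrow\ (i,\ t,\ r+\|t-s\|)\qquad\text{of weight}\quad\varphi_i(a_i+t-s)$$
for all $i\in[1,b]$, all $(s,t)\in P$ with $0\le a_i+t-s\le c(X)$, and all $r\in[0,\,2k-\|t-s\|]$. The first coordinate of a vertex is its *layer*. A path is *complete* if it leads from $(0,0,0)$ to a vertex of the form $(b,0,r)$. The *value* of a path is obtained by combining its weights with $\oplus$.

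*Intuition.* A vertex $(i,s,r)$ says that the profile of the union of the first $i$ bins has changed by $s$, and that the changes of these bins have total norm $r$.

**Lemma 3.6.** *The values of the complete paths of $D$ are exactly the values of the $b$-partitions $g$ with $d_{\mathrm{flip}}(f,g)\le k$.*

*Proof.* *From partitions to paths.* Given $g$, define
$$s_i:=c(g^{-1}([1,i]))-c(f^{-1}([1,i]))\qquad\text{and}\qquad r_i:=\sum_{h=1}^{i}\|s_h-s_{h-1}\|$$
for $i\in[0,b]$. Then $s_0=s_b=0$ and $a_i+s_i-s_{i-1}=c(g^{-1}(i))$.

Pass from $f$ to $g$ by at most $k$ single flips. Flipping an element of type $j$ changes the profile of any union of bins by $-e_j$, $0$, or $e_j$. Hence $(s_{i-1},s_i)\in P$ for all $i\in[1,b]$. Each flip changes the profiles of two bins, each by a vector of norm 1, so $r_b\le2k$. Therefore the vertices $(i,s_i,r_i)$ form a complete path. Its $i$th weight is $\varphi_i(g^{-1}(i))$, so its value is $\mathrm{val}(g)$.

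*From paths to partitions.* Given a complete path with vertices $(i,s_i,r_i)$, let $d_i:=s_i-s_{i-1}$, with coordinates $d_{ij}$. Then
$$a_i+d_i\ge0,\qquad\sum_i d_i=0,\qquad\sum_i\|d_i\|\le2k.$$
Starting from $f$, take $-d_{ij}$ elements of type $j$ out of bin $i$ whenever $d_{ij}<0$. These elements exist by the first condition. By the second, they exactly suffice to add $d_{ij}$ elements of type $j$ to bin $i$ whenever $d_{ij}>0$. By the third, this moves $\frac12\sum_i\|d_i\|\le k$ elements. Bin $i$ of the resulting partition $g$ has profile $a_i+d_i$, so $\mathrm{val}(g)$ is the value of the path. ∎

It remains to run the usual shortest-path sweep on $D$.

*Proof of Theorem 3.5.* *Algorithm.* Delete all arcs of weight $\mathrm{inf}$, since a path using one has value $\mathrm{inf}$ and is no improvement. Layer by layer, compute for each vertex reachable from $(0,0,0)$ the least and the greatest value of a path from $(0,0,0)$ to it.

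In layer 1, both numbers equal the weight of the arc from $(0,0,0)$. In later layers, they are the minimum and the maximum of the numbers $z\oplus w$, where $w$ is the weight of an incoming arc with a reachable tail and $z$ is one of the two numbers stored at that tail. This is correct because, by Definition 3.2, the map $z\mapsto z\oplus w$ attains its extremes on a finite subset of $W$ at the least and the greatest element.

By Lemma 3.6, the answer is yes if and only if some vertex $(b,0,r)$ stores a value better than $\mathrm{val}(f)$. Tracing back the path and applying the proof of the lemma yields an improving partition.

*Running time.* Compute $P$ from $\{(0,0)\}$ in $k$ rounds. Each round adds every member of $E$ to every current pair and removes duplicates by sorting. All intermediate sets lie in $P$, and $\log N\le|X|^{O(1)}$, so by (1) this takes $N\cdot|X|^{O(1)}$ time. At most $(2k+1)N$ arcs enter each of the $b$ layers. Listing them, sorting them by their endpoints, and processing them takes $\Phi\cdot|X|^{O(1)}$ time per arc. This proves the first bound.

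Statement a) follows from $N\le9^k\tau^k$. For b), note that $N\le(2k+1)^{2\tau}\le k^{6\tau}$ if $k\ge2$, and that $N\le9|X|$ if $k=1$. ∎

## 4 Intractability for Unrestricted Operations

This section is not needed for Theorem 3.5. It shows that commutativity and associativity alone are not enough for any proof of the theorem, under standard assumptions. We reduce from the following problem.

> **Maximum-Likelihood Decoding**
>
> **Input:** Vectors $v_1,\dots,v_m,y\in\mathbb F_2^{\ell}$ and an integer $k$.
>
> **Question:** Is there a set $S\subseteq[1,m]$ with $|S|\le k$ and $\sum_{i\in S}v_i=y$?

This problem is NP-hard [2] and W[1]-hard for $k$ [4]; see also [1].

Let $\oplus$ be the bitwise exclusive or of integers in two's complement, extended by $z\oplus\infty=\infty\oplus z=\infty$. This operation is commutative, associative, and computable in linear time.

**Theorem 4.1.** *For this operation, LS Generalized Bin Problem is NP-hard and W[1]-hard for $k$. This holds even if $\tau=1$ and the IBE can be evaluated in polynomial time.*

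*Proof.* We may assume $y\ne0$ and $1\le k\le m$. We read the vectors as nonnegative integers in binary, so that vector addition becomes $\oplus$.

**Construction:** Take a set $X$ of $k$ elements and $b:=m+1$ bins, and let $f$ put all elements into bin $b$. For $i\in[1,m]$, define
$$\varphi_i(A):=\begin{cases}0&\text{if }A=\emptyset,\\ v_i&\text{otherwise,}\end{cases}\qquad\text{and let}\qquad\varphi_b(A):=\begin{cases}1&\text{if }A=X,\\ y&\text{otherwise.}\end{cases}$$
These functions depend only on $|A|$, so $(X)$ is a type partition. The search radius is $k$.

**Correctness:** Every $b$-partition has flip distance at most $k$ from $f$. Since $\mathrm{val}(f)=1$ and all values are nonnegative, a partition is an improvement exactly if its value is $0$. A partition $g\ne f$ has value $y\oplus\bigoplus_{i\in S}v_i$, where $S:=g(X)\cap[1,m]$. The sets $S$ arising in this way are exactly the nonempty subsets of $[1,m]$ of size at most $k$. As $y\neq0$, an improvement exists if and only if the decoding instance is a yes-instance. ∎

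Thus, if the word "monotone" were dropped from Theorem 3.5, then statement a) would imply $\mathrm{FPT}=\mathrm{W}[1]$ and statement b) would imply $\mathrm{P}=\mathrm{NP}$.

## 5 Discussion

In Section 3 we obtained both running times of [8] from one graph, by counting the possible effects of $k$ flips on two consecutive prefixes of the bins. Every application in [8, Section 4] combines bin values by a sum or a product. Theorem 3.5 can therefore be used in all of them, and the obstruction in Section 4 affects none of them.

Monotonicity enters only in the final sweep, since Lemma 3.6 holds for every $\oplus$. For an arbitrary operation, one can store at each vertex all values of paths reaching it. This costs an extra factor $O(M\log(M+1))$ when no vertex receives more than $M$ distinct values. It would be interesting to characterize the operations for which the problem is fixed-parameter tractable for $k+\tau$.
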